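\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\lo}{^{(t)}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sharp Dimension Limits for Oracle Least Squares\\ in Cointegrating Regressions with I.I.D.\ Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many $I(1)$ variables a cointegrating regression can contain before OLS on the true model, the benchmark of the oracle property, loses its usual limit distribution. The innovations are sub-Gaussian and i.i.d.\ over time, the error is uncorrelated with the regressors, there is no intercept, and the number of $I(0)$ variables is $o(T^{1/2})$. With $q_1$ integrated variables, the $t$-ratios of the cointegrating coefficients are asymptotically standard normal if $q_1=o(T^{2/3})$. The $I(0)$ coefficients keep their usual expansion if $q_1=o(T^{3/4})$. Neither rate can be improved. In an example whose Gaussian error is independent of each individual regressor, the two statistics have asymptotic biases $-q_1^{3/2}/(\pi T)$ and $-q_1^2/(\pi T^{3/2})$. When there are at most $T^{1-\epsilon}$ candidates and the nonzero coefficients are bounded away from zero, the results carry over to an adaptive Lasso whose OLS weights are raised to a sufficiently high power.
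\end{abstract}

\section{Introduction}

Shrinkage methods are often used to choose the variables of a cointegrating regression from a large dataset. Their standard justification is the oracle property \citep{fanli2001,zou2006}: the estimator behaves like OLS on the true model. This is useful for inference only as long as OLS on the true model has its textbook distribution, and that depends on the size of the model.

\citet{mendes2011} studies the adaptive Lasso when the true model has $q_1$ integrated and $q_2$ stationary variables, and the error is assumed only to be \emph{uncorrelated} with them. He lets $q_2$ grow at a rate below $T^{1/2}$, keeps $q_1$ fixed, and concludes that conventional tests may be used after selection. For a fixed number of variables, such tests rest on the limit theory of \citet{parkphillips1988}. We ask how far the restriction on $q_1$ can be relaxed.

Later work lets $q_1$ grow slowly. The oracle results of \citet{smeekeswijler2021} allow $o(T^{1/4})$ integrated and $o(T^{1/2})$ stationary relevant variables, and \citet{liangschienle2019} impose a similar rate on the number of integrated series. \citet{meishi2024} obtain Lasso error bounds with more unit root candidates than observations, for sparsity below $T^{1/4}$ outside the i.i.d.\ Gaussian case. \citet{gaoetal2024} develop debiased inference for sparse predictive regressions. \citet{chenetal2026} bound the error of oracle OLS in growing dimension and show that folded concave penalties reproduce this estimator. Dimension proportional to $T$ is treated by \citet{onatskiwang2018} and \citet{bykhovskayagorin2022}, for tests of cointegrating rank. To our knowledge, none of this work identifies the number of integrated regressors at which inference on a coefficient breaks down.

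For stationary regressors the answer is known. If the error is merely uncorrelated with $q$ i.i.d.\ regressors, standardized OLS can have a bias of order $q/\sqrt T$ \citep{mammen1993,cattaneoetal2019,changetal2023}. The last of these papers reaches $q=o(T^{2/3})$ by estimating and removing the bias. \citet{mikushevasolvsten2025} find a square root barrier in time series regressions with feedback. Since many random walks are nearly collinear, one might expect integrated regressors to do worse.

In this paper we show that they do better, without any bias correction, and that there are two different limits. Suppose the innovations are i.i.d.\ over time and sub-Gaussian, and $q_2=o(T^{1/2})$. Then the $t$-ratios of the $I(1)$ coefficients are asymptotically standard normal for $q_1=o(T^{2/3})$, and the $I(0)$ coefficients keep their usual expansion for $q_1=o(T^{3/4})$. A single example shows that both conclusions fail at the boundary, and we compute the limit distributions there. In the worst case, therefore, the super-consistent coefficients are the first to lose their limit theory.

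The example meets the moment, mixing and exogeneity conditions of \citet{mendes2011}, so it limits every extension of his distributional result under those conditions. Our positive results show that no i.i.d.\ sub-Gaussian example fails earlier. They do not cover serially dependent or heavy-tailed innovations, which several of the papers above allow. They do allow arbitrary contemporaneous dependence, subject to the conditions on tails and correlations.

Section~\ref{model} presents the model and the example. Section~\ref{asymp} states the results, and Section~\ref{conclusion} concludes. All proofs are in the appendix.

\section{Oracle Cointegrating Regression}\label{model}

Let
\begin{equation}\label{eq:model}
y_t=\beta_0'x_t+\gamma_0'z_t+u_t,\qquad x_t=x_{t-1}+v_t,\qquad x_0=0,\qquad t=1,\dots,T,
\end{equation}
where $x_t\in\R^{q_1}$ and $z_t\in\R^{q_2}$ are the variables that enter the model. We allow $q_2=0$. The dimensions and the law of $w_t=(u_t,v_t',z_t')'$ may depend on $T$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

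\begin{assumption}[DGP]\label{a:dgp}
The vectors $w_1,\dots,w_T$ are i.i.d.\ with mean zero, and
\begin{enumerate}
\item $\E u_t^2=1$, $\E v_tv_t'=I$ and $\E z_tz_t'=I$;
\item $\E u_tv_t=0$ and $\E u_tz_t=0$;
\item $\E\exp(a'w_t)\le\exp(K\|a\|^2)$ for all $a$, with $K$ independent of $T$.
\end{enumerate}
\end{assumption}

The first condition is a normalization, because OLS is equivariant under nonsingular linear changes within each block. The covariance between $v_t$ and $z_t$ is unrestricted.

Let $X$ and $Z$ be the data matrices, and let $(\hat\beta,\hat\gamma)$ be the OLS estimator of \eqref{eq:model}, with residual variance $\hat\sigma_u^2$. Write $P_A$ for the projection on the columns of a matrix $A$, and $M_A=I-P_A$. For a nonrandom unit vector $a$, the usual $t$-ratio is
\[
t_a=\frac{a'(\hat\beta-\beta_0)}{\hat\sigma_u\{a'(X'M_ZX)^{-1}a\}^{1/2}} .
\]

The lower bounds use the following process, in which the integrated variables share a volatility factor.

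\begin{example}\label{ex}
Let $u_t\sim N(0,1)$, $\xi_t\sim N(0,1)$ and $\zeta_t\sim N(0,I_p)$ be mutually independent and i.i.d.\ over time, and set
\[
\eta_t=\left\{1+\tfrac12\sgn(u_t\xi_t)\right\}^{1/2}\zeta_t .
\]
In Design A, $v_t=(\xi_t,\eta_t')'$ and $q_2=0$. In Design B, $v_t=\eta_t$ and $z_t=\xi_t$.
\end{example}

The sign of $u_t\xi_t$ is independent of $u_t$, and also of $\xi_t$. Hence the three processes $\{u_t\}$, $\{\xi_t\}$ and $\{\eta_t\}$ are pairwise independent, and both designs satisfy Assumption~\ref{a:dgp}. Their dependence first appears in a fourth moment:
\begin{equation}\label{eq:fourth}
\E[u_t\xi_t\eta_t\eta_t']=\tfrac12\E|u_t\xi_t|\,I=I/\pi .
\end{equation}

\section{Lower Bound and Oracle Distribution}\label{asymp}

We begin with the obstruction.

\begin{theorem}[Lower Bound]\label{thm:lower}
In Example~\ref{ex}, let $q_1\le T^{1-\epsilon}$ for some fixed $\epsilon>0$.
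\begin{enumerate}
\item[(a)] In Design A, let $t_1$ be the $t$-ratio of the first coefficient. If $q_1^{3/2}/T\to c\in(0,\infty)$, then
\[
t_1\Rightarrow N(-c/\pi,\,1).
\]
If $q_1^{3/2}/T\to\infty$, then $t_1=-(1+o_p(1))\,q_1^{3/2}/(\pi T)$.
\item[(b)] In Design B, if $q_1^2/T^{3/2}\to c\in(0,\infty)$, then
\[
\sqrt T(\hat\gamma-\gamma_0)\Rightarrow N(-c/\pi,\,1).
\]
If $q_1^2/T^{3/2}\to\infty$, then $\sqrt T(\hat\gamma-\gamma_0)=-(1+o_p(1))\,q_1^2/(\pi T^{3/2})$.
\end{enumerate}
\end{theorem}

For instance, a two-sided $5\%$ test has limiting size about $0.17$ at $c=\pi$ and about $0.52$ at $c=2\pi$, and its size tends to one beyond the boundary. If the same Gaussian error were independent of all the regressors jointly, $t_1$ would have an exact Student distribution for every $q_1<T$.

The next theorem shows that the example is the worst possible in order.

\begin{theorem}[Oracle Distribution]\label{thm:upper}
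Suppose Assumption~\ref{a:dgp} holds and $q_2=o(T^{1/2})$. Let $a$ be any sequence of nonrandom unit vectors of the appropriate dimension.
\begin{enumerate}
\item[(a)] If $q_1=o(T^{2/3})$, then $t_a\Rightarrow N(0,1)$.
\item[(b)] If $q_1=o(T^{3/4})$, then $\sqrt T\,a'(\hat\gamma-\gamma_0)=T^{-1/2}\sum_{t=1}^Ta'z_tu_t+o_p(1)$.
\end{enumerate}
\end{theorem}

There is no logarithmic gap between the two theorems. The condition on $q_2$ is the square root barrier recalled in the introduction, which is already present in (b) when $q_1=0$.

Informally, the exponents arise as follows. Regressing on $q_1$ random walks removes movements that last longer than $\ell=T/q_1$ periods. The size of a single innovation changes this filter locally by a relative amount $1/\ell$. In Design A each product $u_t\xi_t$ enters the score with a weight close to $1/2$. The bias is therefore of order $T/\ell$, against a standard deviation of order $\sqrt{T\ell}$. In Design B the weight is one minus a leverage of order $1/\ell$, so the bias is of order $T/\ell^2$, against $\sqrt T$. In general there is also a third-moment term, for which the direct bound is $q_1/\sqrt T$. The main step in proving Theorem~\ref{thm:upper} is to show that this term averages out.

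Finally we return to variable selection. Let $W$ be the matrix of $n$ candidate variables, integrated or stationary, which include those in \eqref{eq:model}. Let $\theta_0$ and $\hat\theta$ be the true coefficients and the oracle estimator, padded with zeros, and let $Y=(y_1,\dots,y_T)'$. With $\theta^*$ the OLS estimator on all the candidates, the adaptive Lasso is
\[
\hat\theta^{AL}=\arg\min_\theta\ \|Y-W\theta\|^2+\lambda\sum_{j=1}^n|\theta_j^*|^{-\rho}|\theta_j| .
\]

\begin{corollary}\label{cor}
Suppose the full set of candidates satisfies Assumption~\ref{a:dgp}, $n\le T^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, and the nonzero coefficients are bounded away from zero. Take $\lambda=\log T$ and a fixed $\rho>3/\epsilon$. Then $\hat\theta^{AL}$ is sign consistent and $\|W(\hat\theta^{AL}-\hat\theta)\|=o_p(1)$. Consequently Theorems~\ref{thm:lower} and~\ref{thm:upper} hold with the adaptive Lasso coefficients in place of $(\hat\beta,\hat\gamma)$.
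\end{corollary}

The corollary shows that a feasible estimator reaches both limits. Its exponent $\rho$ is allowed by \citet{zou2006}, but lies outside the range $\rho\le1$ used by \citet{mendes2011}.

\section{Conclusion}\label{conclusion}

With i.i.d.\ sub-Gaussian innovations, an uncorrelated error and $o(T^{1/2})$ stationary variables, a fixed number of relevant $I(1)$ variables can be replaced by $o(T^{2/3})$ for inference on the cointegrating vector. It can be replaced by $o(T^{3/4})$ for the stationary coefficients. Both rates are sharp.

The lower bounds apply to OLS and to every estimator asymptotically equivalent to it, so a better selection method cannot remove them. They do not exclude estimators that correct the bias. We leave open whether the same rates remain sufficient under serial dependence.

\begin{thebibliography}{99}
\bibitem[Boucheron et al.(2005)]{bblm2005} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Annals of Probability}, 33:514--560, 2005.
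\bibitem[Bykhovskaya and Gorin(2022)]{bykhovskayagorin2022} A. Bykhovskaya and V. Gorin. Cointegration in large VARs. \emph{Annals of Statistics}, 50:1593--1617, 2022.
\bibitem[Cattaneo et al.(2019)]{cattaneoetal2019} M. D. Cattaneo, M. Jansson and X. Ma. Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies}, 86:1095--1122, 2019.
\bibitem[Chang et al.(2023)]{changetal2023} W. Chang, A. K. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023.
\bibitem[Chatterjee(2008)]{chatterjee2008} S. Chatterjee. A new method of normal approximation. \emph{Annals of Probability}, 36:1584--1610, 2008.
\bibitem[Chen et al.(2026)]{chenetal2026} H. Chen, C. Liao, Z. Mei and Z. Shi. Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617, 2026.
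\bibitem[El Karoui et al.(2013)]{elkarouietal2013} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences}, 110:14557--14562, 2013.
\bibitem[Fan and Li(2001)]{fanli2001} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96:1348--1360, 2001.
\bibitem[Gao et al.(2024)]{gaoetal2024} Z. Gao, J. H. Lee, Z. Mei and Z. Shi. Econometric inference for high dimensional predictive regressions. arXiv:2409.10030, 2024.
\bibitem[Hinrichs et al.(2021)]{hinrichsetal2021} A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich. Random sections of ellipsoids and the power of random information. \emph{Transactions of the American Mathematical Society}, 374:8691--8713, 2021.
\bibitem[Liang and Schienle(2019)]{liangschienle2019} C. Liang and M. Schienle. Determination of vector error correction models in high dimensions. \emph{Journal of Econometrics}, 208:418--441, 2019.
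\bibitem[Mammen(1993)]{mammen1993} E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. \emph{Annals of Statistics}, 21:255--285, 1993.
\bibitem[Mei and Shi(2024)]{meishi2024} Z. Mei and Z. Shi. On LASSO for high dimensional predictive regression. \emph{Journal of Econometrics}, 242:105809, 2024.
\bibitem[Mendes(2011)]{mendes2011} E. F. Mendes. Model selection consistency for cointegrating regressions. arXiv:1104.5667, 2011.
\bibitem[Mikusheva and S{\o}lvsten(2025)]{mikushevasolvsten2025} A. Mikusheva and M. S{\o}lvsten. Linear regression with weak exogeneity. \emph{Quantitative Economics}, 16, 2025.
\bibitem[Onatski and Wang(2018)]{onatskiwang2018} A. Onatski and C. Wang. Alternative asymptotics for cointegration tests in large VARs. \emph{Econometrica}, 86:1465--1478, 2018.
\bibitem[Park and Phillips(1988)]{parkphillips1988} J. Y. Park and P. C. B. Phillips. Statistical inference in regressions with integrated processes: part 1. \emph{Econometric Theory}, 4:468--497, 1988.
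\bibitem[Rudelson and Vershynin(2013)]{rv2013} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 18(82), 2013.
\bibitem[Smeekes and Wijler(2021)]{smeekeswijler2021} S. Smeekes and E. Wijler. An automated approach towards sparse single-equation cointegration modelling. \emph{Journal of Econometrics}, 221:247--276, 2021.
\bibitem[Stein(1972)]{stein1972} C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium}, 2:583--602, 1972.
\bibitem[Zou(2006)]{zou2006} H. Zou. The adaptive Lasso and its oracle properties. \emph{Journal of the American Statistical Association}, 101:1418--1429, 2006.
\end{thebibliography}

\appendix
\section{Proof of Theorems \ref{thm:lower} and \ref{thm:upper}}

Both theorems follow from an approximate Stein identity, Proposition~\ref{p:stein}, which we reach through four lemmas. We combine the method of \citet{stein1972} with the removal of one input at a time, a device used for example by \citet{chatterjee2008} and \citet{elkarouietal2013}. Here we remove an innovation, which changes all the later rows of the design.

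\subsection{Notation and tools}

Until the end of Section~\ref{s:stein}, $\omega_t=(u_t,\xi_t,\eta_t')'\in\R^{2+p}$ are any i.i.d.\ centered vectors with a sub-Gaussian bound as in Assumption~\ref{a:dgp}(3), with $\E\eta_t\eta_t'=I$ and $0\le p\le T^{1-\epsilon}$. Conditions on correlations are stated where needed.

Let $L$ be the $T\times T$ lower triangular matrix of ones, $e_t$ the $t$th basis vector, and $l_t=Le_t$. Let $V$ have rows $\eta_t'$, and put
\[
S=LV,\qquad G=(S'S)^{-1},\qquad B=GS',\qquad P=P_S,\qquad M=I-P .
\]
The relevant scales are
\[
m=\max(p,\lceil\log^2T\rceil),\quad \ell=\frac Tm,\quad
\sigma=\sqrt{T\ell}=\frac T{\sqrt m}=\ell\sqrt m,\quad
\delta=\frac{m^{3/2}}T=\frac{\sqrt m}\ell=\frac\sigma{\ell^2}.
\]
Note that $\ell$ exceeds a fixed positive power of $T$. A superscript $(t)$ means that $\omega_t$ has been replaced by zero. A quantity is \emph{$t$-free} if it does not depend on $\omega_t$, and $\E_t$ integrates over $\omega_t$ only.

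An event is \emph{overwhelming} if the probability of its complement decays faster than every power of $T$. We write $a\lesssim b$, or $a=O(b)$, if $|a|\le Cb$ on an overwhelming event, uniformly in the time indices. We write $a\prec b$, or $a=O_\prec(b)$, if a fixed power of $\log T$ may be needed as well. Constants depend only on $K$ and $\epsilon$, with one exception: \emph{if $p<\log^2T$, the constants in upper bounds may be fixed powers of $\log T$.} This will be harmless, because $\delta$ is then polynomially small.

Exceptional events can be ignored in expectations. Indeed, the statistics we integrate are defined through the projection $M$, so all their moments are polynomially bounded. Their expansions at date $t$ are used on the $t$-free event where Lemma~\ref{l:design} holds with $\omega_t$ replaced by zero, and there the expanded terms also have polynomially bounded moments. Terms involving $G$ are likewise restricted to the event of that lemma.

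We use three known inequalities. The first is the Hanson--Wright inequality \citep{rv2013}. If $f$ has independent, centered, uniformly sub-Gaussian entries and $A$ is nonrandom, then
\[
\Pr(|f'Af-\E f'Af|>s)\le2\exp\{-c_0\min(s^2/\|A\|_F^2,\ s/\|A\|)\}.
\]
The unit sphere of $\R^j$ has a $1/4$-net with at most $9^j$ points. Applying the inequality to $\|AVb\|^2$, for $b$ in such a net, gives
\begin{equation}\label{eq:hw}
\|AV\|\lesssim\|A\|_F+\sqrt m\,\|A\|.
\end{equation}
The same holds with $V$ replaced by any matrix with at most $m$ columns and i.i.d.\ centered sub-Gaussian rows.

The second is the Efron--Stein inequality, $\var U\le\sum_t\E(U-U\lo)^2$ for a statistic $U$. The third is its moment version \citep[Theorem 2]{bblm2005}: for $j\ge2$,
\begin{equation}\label{eq:es}
\|U-\E U\|_{L^j}\le C_j\Big\|\Big\{\sum_t\E^*(U-U_t^*)^2\Big\}^{1/2}\Big\|_{L^j}.
\end{equation}
Here $U_t^*$ is computed with an independent copy of $\omega_t$, and $\E^*$ integrates over the copies. A $t$-free bound for $|U-U\lo|$ is also a bound for $|U-U_t^*|/2$.

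\subsection{Bounds on the design}

\begin{lemma}\label{l:design}
Let $Z$ have at most $m$ columns, with rows that are i.i.d., centered and sub-Gaussian jointly with $\omega_t$. The following bounds hold, also after any one $\omega_t$ is replaced by zero.
\begin{enumerate}
\item[(a)] $\|B\|\lesssim1/\sigma$, $\ \|ML\|\lesssim\ell$ and $\|BL\|\lesssim m^{-1/2}$.
\item[(b)] $\|Ml_t\|^2\lesssim\ell$, $\ \|Bl_t\|\lesssim T^{-1/2}$, $\ P_{tt}\lesssim1/\ell$, $\ \|Be_t\|\lesssim\ell^{-1}T^{-1/2}$ and $e_s'Ml_t\lesssim1$.
\item[(c)] $\|PZ\|\lesssim\sqrt m$, $\ \|ML\xi\|\lesssim\sigma$ and $\|ML\xi\|_\infty\lesssim\sqrt T$. For $f\in\{u,\xi,L\xi/\ell\}$, $\|Bf\|\lesssim1/\ell$ and $\|L'Mf\|\lesssim\sigma$.
\end{enumerate}
The bounds on $\|B\|$ and $\|PZ\|$ never need logarithmic constants, and they remain valid if $m$ is replaced by any larger number up to $T^{1-\epsilon}$.
\end{lemma}

\begin{proof}
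(a) For the first bound we keep the leading singular directions of $L$, as \citet{meishi2024} do for Gaussian innovations. The $j$th singular value of $L$ is $\{2\sin\frac{(2j-1)\pi}{4T+2}\}^{-1}\ge T/(\pi j)$. Let $A$ project on the first $j=\lceil C_0m\rceil$ right singular vectors. For large $C_0$, Hanson--Wright and a net give $\|V'AV-jI\|\le j/2$ on an overwhelming event. Hence $\|Sb\|\ge T\|AVb\|/(\pi j)\ge c_0\sigma\|b\|$ for all $b$.

For the other two bounds we prove
\begin{equation}\label{eq:poincare}
\|L'f\|\lesssim\ell\|f\|+m^{-1/2}\|S'f\|\qquad\text{for all }f\in\R^T,
\end{equation}
and apply it to $f=Mf_0$ and to $f=B'b$. For Gaussian $V$, related bounds are given by \citet{hinrichsetal2021}.

Let $\Pi$ average over $\lceil c_1m\rceil$ consecutive blocks of nearly equal length, where $c_1$ is a small constant. The matrices $A_1=L(I-\Pi)$ and $A_2=(I-\Pi)L$ are block diagonal with entries bounded by one. So $\|A_i\|\le C\ell$ and $\|A_i\|_F\le C\sigma$.

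If $p<\log^2T$, then \eqref{eq:poincare} follows from $\|L\|\le m\ell$. Otherwise $m=p$. For a unit vector $\phi$ in the range of $\Pi$,
\[
\|V'\phi\|^2=\sum_t\phi_t^2\|\eta_t\|^2+2\sum_t\phi_t\eta_t'\sum_{s<t}\phi_s\eta_s .
\]
The variables $\|\eta_t\|^2/p$ are sub-exponential with mean one. On an overwhelming event all their block averages exceed $1/2$, and then the first sum exceeds $p/2$ for every such $\phi$.

For fixed $\phi$, the partial sums $\sum_{s<t}\phi_s\eta_s$ all have norm at most $C\sqrt p$, except with probability $Te^{-p}$. Stopped when this bound first fails, the second sum is a sub-Gaussian martingale with variance proxy $Cp$. So the second sum exceeds $p/8$ in absolute value with probability at most $Te^{-p}+2e^{-c_0p}$. For small $c_1$, a net bounds this quadratic form by $p/4$ uniformly in $\phi$. Thus $\|V'\phi\|\ge\sqrt m\|\phi\|/2$ on the range of $\Pi$. Now \eqref{eq:poincare} follows from
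\[
L'f=\Pi L'f+A_1'f,\qquad V'\Pi L'f=S'f-(A_1V)'f,
\]
and the bound $\|A_1V\|\lesssim\sigma$ given by \eqref{eq:hw}.

(b) Telescoping the squares of the entries of $L'f$ gives $\|L'f\|_\infty^2\le2\|f\|\|L'f\|$. The choices $f=Mf_0$ and $f=B'b$ give the first two bounds. Next, every vector satisfies
\begin{equation}\label{eq:osc}
\|f\|_\infty\le C\ell^{-1/2}\|f\|+\max_{|s-t|\le\ell}|f_s-f_t| .
\end{equation}
By \eqref{eq:hw}, rows of $S$ at most $\ell$ apart differ by $O(\sqrt{m\ell})=O(\sqrt T)$ in norm. So for $f=Sb$ the last term in \eqref{eq:osc} is $O(\sqrt T\|b\|)$. This gives $\|Sb\|_\infty\lesssim\ell^{-1/2}\|Sb\|$, which is the bound on $P_{tt}$. Then use $\|Be_t\|\le\|B\|P_{tt}^{1/2}$. For the last bound, apply \eqref{eq:osc} to $Ml_t=l_t-SBl_t$.

(c) We first show that $\|Z'A_2V\|\lesssim T$. For unit vectors $a$ and $b$, the quantity $a'Z'A_2Vb$ is a sum of independent block terms. Let $\chi_t$ be the partial sums of $b'\eta_t$ restarted in a block, and $\bar\chi$ their block mean. The block term is
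\[
\sum(a'z_t)\chi_{t-1}+\sum(a'z_t)(b'\eta_t)-\bar\chi\sum a'z_t .
\]
Each part has sub-exponential norm at most $C\ell$. For the last two, this follows from the bound for products of sub-Gaussian variables. For the first, the exponential supermartingale and Cauchy--Schwarz give
\[
\E\exp\Big\{\nu\sum(a'z_t)\chi_{t-1}\Big\}\le\Big(\E\exp\Big\{C\nu^2\sum\chi_{t-1}^2\Big\}\Big)^{1/2}\le2,\qquad|\nu|\le c_0/\ell .
\]
Hence $|a'Z'A_2Vb|\le Cm\ell$ except with probability $e^{-5m}$, and two nets prove the claim.

Since $\|\Pi Z\|\lesssim\sqrt m$ by \eqref{eq:hw}, we obtain
\[
\|Z'Sb\|\le\|\Pi Z\|\|Sb\|+\|Z'A_2V\|\|b\|\lesssim\sqrt m\,\|Sb\| .
\]
This bounds $\|PZ\|$. Taking $Z=u$ gives $\|Bu\|\le\|B\|\|Pu\|\lesssim1/\ell$. Each term on the right of $u'ML=u'\Pi ML+u'A_2-u'A_2VBL$ has norm $O(\sigma)$. The same arguments apply to $\xi$.

Finally, $L\xi=L\Pi\xi+A_1\xi$ with $\|\Pi\xi\|\lesssim\sqrt m$ and $\|A_1\xi\|\lesssim\sigma$. By (a), $\|ML\xi\|\lesssim\sigma$, $\|BL\xi\|\lesssim1$ and $\|L'ML\xi\|\lesssim\ell\sigma$. The bound on $\|ML\xi\|_\infty$ follows from \eqref{eq:osc} applied to $L\xi-SBL\xi$.

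Replacing one $\omega_t$ by zero changes $\E V'AV$ by at most one in norm and removes one term from one block average. Nothing else in the proof is affected.
\end{proof}

\subsection{Removing one innovation}

For each date $t$, suppressed in the notation, define
\[
k=M\lo l_t,\quad r=\|k\|^2,\quad g=(B\lo)'\eta_t,\quad Q=\|g\|^2=\eta_t'G\lo\eta_t,
\]
\[
\alpha=1+g'l_t,\qquad D=\alpha^2+rQ,\qquad\Delta=M-M\lo .
\]
The vector $k$ is $t$-free and $g$ is linear in $\eta_t$. For $t$-free $f$ we have $g'f\prec\|B\lo f\|$. Lemma~\ref{l:design} and $\|\eta_t\|^2\lesssim m$ give $r\lesssim\ell$, $Q\lesssim\ell^{-2}$ and $\alpha-1\prec T^{-1/2}$. So both $1/D$ and $\alpha/D$ equal $1+O(\ell^{-1})+O_\prec(T^{-1/2})$.

\begin{lemma}\label{l:loo}
On an overwhelming event,
\[
\Delta=\frac{-Qkk'-\alpha(kg'+gk')+rgg'}D,\qquad
Ml_t=\frac{\alpha k-rg}D,\qquad B'\eta_t=\frac{\alpha g+Qk}D .
\]
\end{lemma}

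\begin{proof}
Both $S\lo$ and $S=S\lo+l_t\eta_t'$ have full column rank. We have $k'g=0$, $S'k=r\eta_t$ and $S'g=\alpha\eta_t$. Hence $\alpha k-rg$ is orthogonal to the columns of $S$, and its squared norm is $rD$. Vectors in the range of $M\lo$ that are orthogonal to $k$ are orthogonal to $l_t$, to $g$ and to the columns of $S$. If $r>0$, counting dimensions gives
\[
M=M\lo-\frac{kk'}r+\frac{(\alpha k-rg)(\alpha k-rg)'}{rD}.
\]
This yields the first two formulas, since $(\alpha k-rg)'l_t=r$. The vector $\alpha g+Qk$ is orthogonal to the range of $M$, and $S'(\alpha g+Qk)=D\eta_t$, which yields the third. If $r=0$, then $k=0$ and $M=M\lo$, and the formulas are immediate.
\end{proof}

Two consequences will be used repeatedly. First,
\begin{equation}\label{eq:transfer}
l_t'Mf=k'f\,\{1+O_\prec(\ell^{-1}+T^{-1/2})\}+O(\ell|g'f|).
\end{equation}
Second, $G-G\lo$ has rank at most two, so for $\|A\|\le C$,
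\begin{equation}\label{eq:trace}
\tr(AG)\lesssim\ell^{-2},\qquad\tr\{A(G-G\lo)\}\lesssim\sigma^{-2}=\ell^{-2}/m .
\end{equation}

We treat an integrated and a stationary regressor of interest together. In \emph{Case 1}, let $\Lambda=L/\ell$ and $\iota=0$. In \emph{Case 0}, let $\Lambda=I$ and $\iota=1$. Put $\Lambda_t=\Lambda e_t$ and
\[
x=\Lambda\xi,\qquad h=Mx-\iota\xi,\qquad N=u'h/\sqrt m,\qquad H=\|h\|^2/m .
\]
Thus $h=ML\xi/\ell$ in Case 1 and $h=-P\xi$ in Case 0. In both cases Lemma~\ref{l:design} gives $H\lesssim1$, $\|h\|_\infty\lesssim\sqrt{m/\ell}$ and $\|M\Lambda\|\lesssim1$.

For $e\in\{e_t,\Lambda_t\}$ and $f\in\{u\lo,x\lo\}$, the same lemma gives
\[
k'e\lesssim1,\qquad l_t'Me\lesssim1,\qquad g'e\prec\ell^{-1}T^{-1/2},\qquad g'f\prec\ell^{-1}.
\]
Since $x=x\lo+\xi_t\Lambda_t$, \eqref{eq:transfer} implies
\begin{equation}\label{eq:kx}
|k'x\lo|\le2|l_t'Mx|+O_\prec(1),
\end{equation}
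and likewise for $u$. Define the $t$-free quantities
\[
\psi_t=1+|k'u\lo|+|k'x\lo|,\qquad\tau_t=\ell^{-1}+\ell^{-3/2}\psi_t .
\]
By Lemma~\ref{l:design}(c),
\begin{equation}\label{eq:sums}
\sum_t\psi_t^2\lesssim\sigma^2,\qquad\sum_t\tau_t^2\lesssim m/\ell .
\end{equation}
Substituting these bounds in the four terms of $\Delta$, and using $\ell\le T$, we get
\begin{align}
e_t'\Delta\Lambda_t&=-Q(k'e_t)(k'\Lambda_t)+O_\prec(\ell^{-3}+\ell^{-1}T^{-1/2}),\label{eq:e1}\\
e'\Delta f&=-Q(k'e)(k'f)-(k'e)(g'f)-(g'e)(k'f)\notag\\
&\qquad+O(|g'f|/\ell)+O_\prec\{(\ell^{-3/2}+T^{-1/2})\tau_t\},\label{eq:e2}\\
f'\Delta x\lo&=-(k'f)(g'x\lo)-(g'f)(k'x\lo)+O(\ell^{-2}\psi_t|k'x\lo|)+O_\prec(\tau_t).\label{eq:e3}
\end{align}
In particular, the left sides of \eqref{eq:e1} and \eqref{eq:e2} are $O_\prec(\tau_t)$.

Let $d\in\R^T$ be the diagonal of $ML$, so $d_t=e_t'Ml_t\lesssim1$. Put
\[
\kappa=\ell^{-1/4}\ \text{ in Example~\ref{ex}},\qquad\kappa=\delta+\ell^{-1/4}\ \text{ otherwise}.
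\]
The next lemma supplies the cancellation that takes us beyond $p=\sqrt T$.

\begin{lemma}\label{l:average}
If $\E\xi_t\eta_t=0$, then
\begin{enumerate}
\item[(a)] $\max_t|k'x\lo|\lesssim\ell\kappa$;
\item[(b)] $\E\|d-\E d\|^2\le C(m+\ell^{3/2})$;
\item[(c)] $\E|d'L'Mx|\le C\ell\sigma(\delta+\ell^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider $U=f'Mx$ with $f=L\phi$ nonrandom. Let $\Theta=\sqrt\ell$ if $f=l_s$, and $\Theta=\ell\|\phi\|$ otherwise. Lemma~\ref{l:design} gives $\|Mf\|\lesssim\Theta$ and $g'f\prec\Theta/\sigma$. Then $\|L'Mf\|\lesssim\ell\Theta$, and \eqref{eq:transfer} gives $\sum_t(k'f)^2\lesssim\ell^2\Theta^2$.

We first bound the mean $\E U=\sum_t\E[\xi_tf'\Delta\Lambda_t]$. By Lemma~\ref{l:loo},
\begin{equation}\label{eq:fl}
f'\Delta\Lambda_t=-(g'f)(k'\Lambda_t)+O(\ell^{-2}|k'f|)
+O_\prec\Big\{\frac{|k'f|}{\ell\sqrt T}+(\ell^{-1}+T^{-1/2})\frac\Theta\sigma\Big\}.
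\end{equation}
The first term is linear in $\eta_t$, so it contributes nothing. As $\sum_t|k'f|\lesssim\sqrt T\ell\Theta$, the others contribute $O(\Theta\sqrt\ell\,\delta)+O_\prec\{\Theta(1+\delta)\}$. In Example~\ref{ex}, $\E U=0$ because $\xi$ is independent of $V$. In either case,
\[
|\E U|\le C\Theta\sqrt\ell\,\kappa .
\]

Now suppose that $\max_t|k'x\lo|\lesssim\Phi$ for a nonrandom $\Phi$. By \eqref{eq:sums} this holds with $\Phi=\sigma$. We have
\[
U-U\lo=\xi_tf'M\lo\Lambda_t+\xi_tf'\Delta\Lambda_t+f'\Delta x\lo,
\]
so Lemma~\ref{l:loo} gives the $t$-free bound
\[
U-U\lo\prec|f'M\lo\Lambda_t|+(1+\Phi/\ell)|k'f|/\ell+\Theta\psi_t/\sigma .
\]
The squares of the right side sum to $O_\prec\{\Theta^2(1+\Phi/\ell)^2\}$. For the first term this uses \eqref{eq:fl} and $\|\Lambda'Mf\|\lesssim\Theta$. Apply \eqref{eq:es} with arbitrarily large $j$, and then Markov's inequality. Since $\ell$ exceeds a power of $T$,
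\begin{equation}\label{eq:U}
U\lesssim\Theta\sqrt\ell\,\kappa+\Theta\ell^{1/8}(1+\Phi/\ell).
\end{equation}
Take $f=l_s$ for each $s$ and use \eqref{eq:kx}. As $\ell\kappa\ge\ell^{3/4}$, the bound $\Phi$ can be replaced by $\ell\kappa+\ell^{-3/8}\Phi$. A bounded number of repetitions, depending only on $\epsilon$, proves (a). With $\Phi=\ell\kappa$, \eqref{eq:U} becomes
\begin{equation}\label{eq:U2}
U\lesssim\Theta\sqrt\ell\,\kappa .
\end{equation}

(b) The vector $d-d\lo$ is the diagonal of $\Delta L$, so
\[
\|d-d\lo\|\lesssim Q\|k\|\|L'k\|_\infty+(\|k\|+r\|g\|)\|L'g\|_\infty+\|g\|_\infty\|L'k\| .
\]
Lemma~\ref{l:design} gives $\|L'k\|_\infty\lesssim\ell$, $\|L'k\|\lesssim\ell^{3/2}$, $\|L'g\|_\infty\prec T^{-1/2}$ and $\|g\|_\infty\prec\ell^{-1}T^{-1/2}$. Hence $\|d-d\lo\|=O(\ell^{-1/2})+O_\prec(m^{-1/2})$. Apply the Efron--Stein inequality to each coordinate and sum.

(c) By \eqref{eq:U2} with $\phi=\E d$ and $\Theta\le C\ell\sqrt T$, we have $(\E d)'L'Mx\lesssim\ell\sigma\kappa$. By (b) and $\|L'Mx\|\lesssim\sigma$,
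\[
\E|(d-\E d)'L'Mx|\le C\sigma(\sqrt m+\ell^{3/4})=C\ell\sigma(\delta+\ell^{-1/4}).\qedhere
\]
\end{proof}

The last lemma identifies the constants in the lower bound. Put $R=L'ML$.

\begin{lemma}\label{l:const}
In Example~\ref{ex} with $p\ge T^{0.6}$, in probability,
\[
\ell^2\tr G\to4,\qquad\sigma^{-2}\tr R\to\tfrac14,\qquad T^{-1}\sum_t|d_t-\tfrac12|\to0 .
\]
Moreover $H\to1/4$ in probability in Case 1.
\end{lemma}

\begin{proof}
Here $m=p$. Truncate $\tr G$ at the overwhelming bound $C\ell^{-2}$, and let $\mu^2$ be the mean of the truncated variable. The matrix $R-R\lo$ has rank at most two and norm $O(\ell^2)$. By this, \eqref{eq:trace} and the Efron--Stein inequality, the truncated $\tr G$ has standard deviation at most $C\ell^{-2}\sqrt T/m=o(\ell^{-2})$, and $\tr R$ has standard deviation at most $C\sqrt T\ell^2=o(\sigma^2)$. So it suffices to find their means.

By Lemma~\ref{l:loo}, $R_{tt}=r/D$ and
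\[
(VBL)_{tt}=\eta_t'Bl_t=(\alpha-1)+rQ+O_\prec(T^{-1}+\ell^{-2}).
\]
We have $\E_t(\alpha-1)=0$, $\E_tQ=\tr G\lo$ and $\tr(VBL)=\tr(BS)=p$. Summing over $t$ gives
\begin{equation}\label{eq:count}
p=\mu^2\tr\E R+o(p).
\end{equation}
Since $\tr R\lesssim T\ell$, it follows that $\mu$ is of exact order $1/\ell$.

The transpose of row $t$ of $VBL$ is $L'(\alpha g+Qk)/D$. Here $\|L'g\|\lesssim1$ and $\|L'k\|\lesssim\ell^{3/2}$, so this vector equals $L'g+QL'k$ up to $o(\ell^{-1/2})$ in norm. Also $\|L'k-Re_t\|=o(\ell^{3/2})$ by Lemma~\ref{l:loo}. Taking $\E_t$ and then $\E$, we get
\[
\E[VBL]=\mu^2\E R+\mathcal E,\qquad\|\mathcal E\|_F=o(\sqrt{T/\ell})=o(\sqrt m).
\]
Let $J=(L'L)^{-1}$ and $R_0=(J+\mu^2I)^{-1}$. The identity $JR=I-VBL$ now gives
\begin{equation}\label{eq:ER}
\E R=R_0-R_0\mathcal E .
\end{equation}

The matrix $J$ is the second difference operator with boundary conditions $\phi_0=\phi_1$ and $\phi_{T+1}=0$. Define $\nu>0$ by $2\cosh\nu=2+\mu^2$, so that $\nu\sim\mu$. Then
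\[
(R_0)_{st}=\frac{\cosh\{\nu(s-\frac12)\}\,\sinh\{\nu(T+1-t)\}}{\sinh\nu\,\cosh\{\nu(T+\frac12)\}},\qquad s\le t .
\]
When $\nu\min(t,T-t)\to\infty$, this formula gives
\[
\mu(R_0)_{tt}\to\tfrac12,\qquad\{(L')^{-1}R_0\}_{tt}=(R_0)_{tt}-(R_0)_{t,t+1}\to\tfrac12 .
\]
Both quantities are bounded for all $t$, and $\nu T\to\infty$. Hence $\tr R_0\sim T/(2\mu)$. Since $\|R_0\|_F^2\le\mu^{-2}\tr R_0$, we have $\tr(R_0\mathcal E)=o(T\ell)$. Now \eqref{eq:count} and \eqref{eq:ER} give $\mu\sim2/\ell$ and $\tr\E R\sim T\ell/4$, which are the first two limits.

The vector $\E d$ is the diagonal of $(L')^{-1}\E R$. Because $\|(L')^{-1}R_0\|_F^2=\tr(R_0JR_0)\le\tr R_0$,
\[
\sum_t|\{(L')^{-1}R_0\mathcal E\}_{tt}|\le(\tr R_0)^{1/2}\|\mathcal E\|_F=o(T).
\]
Thus $\sum_t|\E d_t-\frac12|=o(T)$, and Lemma~\ref{l:average}(b) gives the third limit.

Finally, in Case 1, $H=\xi'R\xi/\sigma^2$, where $\xi$ is standard normal and independent of $R$. Given $R$, its mean is $\tr R/\sigma^2$ and its variance is $2\|R\|_F^2/\sigma^4\lesssim1/m$.
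\end{proof}

\subsection{An approximate Stein identity}\label{s:stein}

\begin{proposition}\label{p:stein}
Assume $\E\xi_t\eta_t=0$. Let $F:\R^2\to\R$ be bounded together with its first and second derivatives, uniformly in $T$, and evaluate $F$ and $\partial_1F$ at $(N,H)$. In both cases the following hold.
\begin{enumerate}
\item[(a)] $\var N\le C(1+\delta)^2$, whatever the correlations of $u_t$ with $\xi_t$ and $\eta_t$.
\item[(b)] If $\E u_t^2=1$, $\E u_t\xi_t=0$ and $\E u_t\eta_t=0$, then $|\E[NF-H\partial_1F]|\le C(\delta+\ell^{-1/4})$.
\item[(c)] In Example~\ref{ex} with $p\ge T^{0.6}$, $\ \E[(N+b\delta)F-H\partial_1F]=o(1+\delta)$, where $b=1/(2\pi)$ in Case 1 and $b=1/\pi$ in Case 0.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the effect of one date.} We have
\begin{equation}\label{eq:ht}
h_t=h_t\lo+\xi_t\{(M\lo\Lambda)_{tt}-\iota\}+e_t'\Delta x\lo+\xi_te_t'\Delta\Lambda_t .
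\end{equation}
The expression in braces is $O(1/\ell)$, so $h_t=h_t\lo+O_\prec(\tau_t)$. By \eqref{eq:sums},
\begin{equation}\label{eq:hsum}
m^{-1}\sum_t(h_t\lo)^2=H+O_\prec(\ell^{-1/2}),\qquad\max_t|h_t\lo|\prec\sqrt{m/\ell}.
\end{equation}
For $f\in\{u,x\}$ we also have $\sum_t(\Lambda_t'M\lo f\lo)^2\lesssim m$. In Case 1 this follows from \eqref{eq:sums}. In Case 0 it is \eqref{eq:hsum}, applied to $\xi$ or with $u$ in place of $\xi$.

The following identities are exact:
\begin{align*}
\sqrt m\,(N-N\lo)&=u_th_t+\xi_t\Lambda_t'Mu\lo+(u\lo)'\Delta x\lo,\\
(1-2\iota)\,m\,(H-H\lo)&=2\xi_t\Lambda_t'Mx\lo+\xi_t^2(\Lambda_t'M\Lambda_t-\iota)+(x\lo)'\Delta x\lo .
\end{align*}
Insert \eqref{eq:e2}, \eqref{eq:e3}, Lemma~\ref{l:average}(a) and the bound $\Lambda_t'M\Lambda_t-\iota\lesssim1/\ell$. This gives
\[
(N,H)-(N\lo,H\lo)=\mathcal L_t+O(\mathcal R_t),\qquad
\mathcal R_t=m^{-1/2}(\kappa\psi_t/\ell+\tau_t\log^CT).
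\]
Here $\mathcal L_t$ is linear in $\omega_t$, with $t$-free coefficients of norm at most
\[
a_t=Cm^{-1/2}\big(|h_t\lo|+|\Lambda_t'M\lo u\lo|+|\Lambda_t'M\lo x\lo|+\psi_t/\ell\big).
\]
The coefficient of $u_t$ in $\mathcal L_t$ is $(h_t\lo/\sqrt m,\,0)$. By the bounds above,
\begin{equation}\label{eq:ar}
\sum_ta_t^2\lesssim1,\qquad\sum_t\mathcal R_t^2\lesssim\kappa^2 .
\end{equation}
The Efron--Stein inequality now proves (a). We also obtain
\begin{equation}\label{eq:Fdiff}
\sum_t(F-F\lo)^2+\sum_t(\partial_1F-\partial_1F\lo)^2\prec(1+\kappa)^2 .
\end{equation}

From now on assume the conditions of (b), which hold in the example. Write $\E[NF]=\mathrm I+\mathrm{II}$, with
\[
\mathrm I=m^{-1/2}\sum_t\E[u_th_t(F-F\lo)],\qquad\mathrm{II}=m^{-1/2}\sum_t\E[u_th_tF\lo].
\]

\emph{Step 2: the variance term.} Replacing $h_t$ by $h_t\lo$ in $\mathrm I$ costs $O_\prec\{\ell^{-1/2}(1+\kappa)\}$, by \eqref{eq:sums} and \eqref{eq:Fdiff}. Next,
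\[
F-F\lo=\nabla F\lo\cdot\mathcal L_t+O(\|\mathcal L_t\|^2+\mathcal R_t).
\]
After taking $\E_t$, the two remainders cost $O_\prec(\ell^{-1/2})$ and $O(\kappa)$, by \eqref{eq:hsum} and \eqref{eq:ar}. Since $\E_t[u_t\mathcal L_t]=(h_t\lo/\sqrt m,0)$, what is left is $\E\,m^{-1}\sum_t(h_t\lo)^2\partial_1F\lo$. By \eqref{eq:hsum}, \eqref{eq:Fdiff} and Cauchy--Schwarz, it differs from $\E[H\partial_1F]$ by $O_\prec\{\ell^{-1/2}(1+\kappa)\}$. Therefore
\begin{equation}\label{eq:I}
\mathrm I=\E[H\partial_1F]+O(\kappa).
\end{equation}

\emph{Step 3: the fourth-moment term.} Insert \eqref{eq:ht} in $\mathrm{II}$. The first two terms vanish under $\E_t$. By \eqref{eq:e1}, the fourth contributes
\begin{equation}\label{eq:II4}
-m^{-1/2}\sum_t\E[u_t\xi_tQ\,(k'e_t)(k'\Lambda_t)F\lo]+O_\prec(\delta/\ell+\ell^{-1/2}).
\end{equation}
This is $O(\delta+\ell^{-1/4})$, because $m^{-1/2}T\ell^{-2}=\delta$.

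In Example~\ref{ex}, the third term of \eqref{eq:ht} contributes zero. Indeed, it depends on $\omega_t$ only through $\eta_t$, which is independent of $u_t$. Moreover $\E_t[u_t\xi_tQ]=\tr G\lo/\pi$ by \eqref{eq:fourth}. By \eqref{eq:transfer}, \eqref{eq:trace} and \eqref{eq:Fdiff}, restoring date $t$ in each factor of \eqref{eq:II4} costs $o(\delta)$. Thus
\[
\mathrm{II}=-\frac\delta\pi\,\E\Big[\ell^2\tr G\cdot\frac1T\sum_td_t\,l_t'M\Lambda_t\cdot F\Big]+o(1+\delta).
\]
The average over $t$ is $\sigma^{-2}\sum_td_tR_{tt}$ in Case 1 and $T^{-1}\sum_td_t^2$ in Case 0. By Lemma~\ref{l:const} these tend to $1/8$ and $1/4$, and $\ell^2\tr G\to4$. All the factors are bounded on an overwhelming event. With \eqref{eq:I} and $\kappa=\ell^{-1/4}$, this proves (c).

\emph{Step 4: the third-moment term.} For (b), it remains to bound the contribution of $e_t'\Delta x\lo$ to $\mathrm{II}$. Use \eqref{eq:e2}. The two terms that are linear in $\eta_t$ vanish under $\E_t$. The first remainder costs $O(\delta)$, since $\E_t|u_t\,g'x\lo|\le\|B\lo x\lo\|\lesssim1/\ell$. The second costs $O_\prec\{\ell^{-1/2}(1+\delta)\}$, since $\sum_t\tau_t\lesssim m$. Let $\mathcal A=\E[u_t\eta_t\eta_t']$, which has bounded norm. We are left with
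\[
-m^{-1/2}\sum_t\E[\tr(\mathcal AG\lo)\,(k'e_t)\,(k'x\lo)\,F\lo].
\]
We restore date $t$ in the four factors, using $m^{-1/2}\ell^{-2}=1/(\ell\sigma)$ and $\sum_t\psi_t\lesssim\sqrt T\sigma$.
\begin{itemize}
\item Replacing $F\lo$ by $F$ costs $O_\prec\{(1+\kappa)/\ell\}$, by \eqref{eq:sums} and \eqref{eq:Fdiff}.
\item Replacing $G\lo$ by $G$ costs $O(T^{-1/2})$, by \eqref{eq:trace}.
\item By \eqref{eq:transfer}, $k'e_t=d_t+O_\prec(\ell^{-1}+T^{-1/2})$. This costs $O_\prec(\delta\ell^{-1/2}+\ell^{-1})$.
\item By \eqref{eq:transfer},
\[
k'x\lo=l_t'Mx+O_\prec\{(\ell^{-1}+T^{-1/2})\psi_t\}+O(\ell|g'x\lo|+|\xi_t|).
\]
The first remainder costs the same as in the previous item. The second has bounded mean, so it costs $O\{T/(\ell\sigma)\}=O(\delta)$.
\end{itemize}
The result is $-m^{-1/2}\E[\tr(\mathcal AG)\,d'L'Mx\,F]$. By \eqref{eq:trace} and Lemma~\ref{l:average}(c), this is $O(\delta+\ell^{-1/4})$, which proves (b).
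\end{proof}

We use the following form of Stein's characterization. Suppose $\E[\mathcal Tf(\mathcal T)-f'(\mathcal T)]\to0$ for $f(s)=s/\sqrt{1+s^2}$ and for every smooth $f$ with compact support. Then $\mathcal T\Rightarrow N(0,1)$. The first function gives tightness, and the others identify every limit law.

\subsection{Proof of Theorem \ref{thm:lower}}

In both parts $m=p\ge T^{0.6}$ for large $T$. If $\delta\to\infty$, apply Proposition~\ref{p:stein}(c) with $F=\tanh(N/\delta+b)$ and divide by $\delta$. This gives $\E[(N/\delta+b)\tanh(N/\delta+b)]\to0$, so
\begin{equation}\label{eq:large}
N/\delta\to-b\quad\text{in probability.}
\end{equation}

(a) Use Case 1. By partitioned regression, $t_1=N/(\hat\sigma_u\sqrt H)$. We have $H\to1/4$ by Lemma~\ref{l:const}, and $\hat\sigma_u\to1$ because $\|P_Xu\|^2\lesssim m$. If $\delta\to c<\infty$, apply Proposition~\ref{p:stein}(c) with $F=f(2N+c/\pi)$. Stein's characterization gives $2N+c/\pi\Rightarrow N(0,1)$, which is the first claim. If $\delta\to\infty$, the second claim follows from \eqref{eq:large} with $b=1/(2\pi)$.

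(b) Use Case 0. Then
\[
\sqrt T(\hat\gamma-\gamma_0)=\frac{T^{-1/2}\xi'u+\sqrt{m/T}\,N}{\xi'M\xi/T}.
\]
The denominator tends to one, and $T^{-1/2}\xi'u\Rightarrow N(0,1)$. Here $\delta\to\infty$ and $\sqrt{m/T}\,\delta=q_1^2/T^{3/2}$. Both claims follow from \eqref{eq:large} with $b=1/\pi$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\bar m=\max(q_1+q_2,\lceil\log^2T\rceil)$ and $\varepsilon_T=\sqrt{q_2/T}+\bar m/T$. Under the hypotheses of either part, $\varepsilon_T=o(T^{-1/4})$. Lemma~\ref{l:design} gives $\|P_XZ\|+\|P_Xu\|\lesssim\sqrt{\bar m}$. Also $\|Z'Z/T-I\|=O_p(\sqrt{q_2/T})$, by Hanson--Wright and a net, and $\E\|Z'u\|^2\le CTq_2$. Hence
\begin{equation}\label{eq:Z}
\|Z'M_XZ/T-I\|=O_p(\varepsilon_T),\qquad\|Z'M_Xu\|/T=O_p(\varepsilon_T).
\end{equation}
The same bounds hold with a column of $X$ deleted. They show that the projection of $u$ on all the regressors has squared norm $o_p(T)$, so $\hat\sigma_u\to1$. The case distinctions below are made along subsequences.

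Suppose we rotate $v_t$ and split it as $(\xi_t,\eta_t')'$. Then, in Case 1,
\begin{equation}\label{eq:split}
P_X=P+\bar h\bar h',\qquad\bar h=h/\|h\|,\qquad H\ge c_0>0
\end{equation}
on an overwhelming event. The last bound holds because $\|ML\xi\|$ is at least the smallest singular value of $X$. By Lemma~\ref{l:design}, $c_0$ is a true constant for every $p$.

\emph{Part (b).} By \eqref{eq:Z},
\[
\sqrt T\,a'(\hat\gamma-\gamma_0)=T^{-1/2}a'Z'M_Xu+O_p(\sqrt T\varepsilon_T^2).
\]
It suffices to prove $a'Z'P_Xu=o_p(\sqrt T)$. If $q_1\le T^{1/3}$, this follows from Lemma~\ref{l:design}(c) applied to the single columns $Za$ and $u$. Otherwise, Proposition~\ref{p:stein}(b) with $F=\tanh N$ gives, whenever its conditions hold,
\begin{equation}\label{eq:EN}
\E|N|\le C(1+\delta).
\end{equation}
Write $a'z_t=\varrho\,\xi_t+\tilde\xi_t$, where $|\varrho|\le1$, $\xi_t$ is the first coordinate of a suitably rotated $v_t$, and $\tilde\xi_t$ is uncorrelated with $v_t$. Both parts are sub-Gaussian and uncorrelated with $u_t$.

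By \eqref{eq:EN} in Case 0, applied to $(u_t,\tilde\xi_t,v_t)$, we get $\tilde\xi'P_Xu=O_p\{\sqrt m(1+\delta)\}$. By \eqref{eq:split},
\[
\xi'P_Xu=\xi'Pu+(\xi'\bar h)(\bar h'u).
\]
The first term is $O_p\{\sqrt m(1+\delta)\}$ by \eqref{eq:EN} in Case 0. In the second, $|\xi'\bar h|\le\|P_X\xi\|\lesssim\sqrt m$, and $\bar h'u=N/\sqrt H=O_p(1+\delta)$ by \eqref{eq:EN} in Case 1. Finally, $\sqrt m(1+\delta)=\sqrt m+m^2/T=o(\sqrt T)$.

\emph{Part (a).} Rotate $v_t$ so that $a$ is the first basis vector, split it as above, and use Case 1. Put $\mathcal T=\bar h'u=N/\sqrt H$. For $f$ as in Stein's characterization, take $F(N,H)=H^{-1/2}f(NH^{-1/2})$, multiplied by a smooth cutoff that equals one for $H\ge c_0$ and zero for $H\le c_0/2$. This function is bounded together with its first two derivatives. Where $H\ge c_0$,
\[
NF-H\partial_1F=\mathcal Tf(\mathcal T)-f'(\mathcal T).
\]
The bound in Proposition~\ref{p:stein}(b) tends to zero, also when $p<\log^2T$. Hence $\mathcal T\Rightarrow N(0,1)$.

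It remains to account for $Z$. With $\tilde\gamma=(Z'MZ)^{-1}Z'Mu$, partitioned regression gives
\[
\hat\sigma_ut_a=\frac{\mathcal T-\bar h'Z\tilde\gamma}{\{1-\bar h'Z(Z'MZ)^{-1}Z'\bar h\}^{1/2}} .
\]
Since $\|Z'\bar h\|\le\|P_XZ\|\lesssim\sqrt{\bar m}$, the denominator tends to one. By \eqref{eq:Z}, $\|\tilde\gamma\|=O_p(\varepsilon_T)$. If $q_1\le\sqrt T$, then $\bar h'Z\tilde\gamma=O_p(\sqrt{\bar m}\,\varepsilon_T)=o_p(1)$, and we are done.

If $q_1>\sqrt T$, put $\Xi=Z'h/\sqrt m=\sqrt H\,Z'\bar h$. Then $\|\E\Xi\|\le C\sqrt{\bar m}$. Proposition~\ref{p:stein}(a), with each column of $Z$ in place of $u$, gives $\E\|\Xi-\E\Xi\|^2\le Cq_2$. Therefore
\[
(\Xi-\E\Xi)'\tilde\gamma=O_p(\sqrt{q_2}\,\varepsilon_T)=o_p(1).
\]
The vector $\E\Xi$ is nonrandom. So part (b), applied to the regression on $(S,Z)$, gives $(\E\Xi)'\tilde\gamma=O_p(\sqrt{\bar m/T})=o_p(1)$. Hence $\bar h'Z\tilde\gamma=o_p(1)$ in this case too. \qed

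\subsection{Proof of Corollary \ref{cor}}

Here $X$ and $Z$ denote all the candidates. Apply Lemma~\ref{l:design} with $m$ of order $T^{1-\epsilon}$. With probability tending to one, the smallest singular values of $X$ and $Z$ are at least $c_0\sqrt T$, while $\|P_XZ\|=o(\sqrt T)$. So the smallest singular value of $W$ is at least a constant times $\sqrt T$. The bounds leading to \eqref{eq:Z} give $\|P_Wu\|^2=O_p(T^{1-\epsilon})$. Thus both $\|\theta^*-\theta_0\|$ and $\|\hat\theta-\theta_0\|$ are $O_p(T^{-\epsilon/2})$. The weights of the relevant variables are therefore uniformly $O_p(1)$, and the reciprocals of the other weights are uniformly $O_p(T^{-\rho\epsilon/2})$.

Let $\check\theta$ minimize the penalized criterion over vectors supported on the true model. Its first-order conditions give
\[
\|W(\check\theta-\hat\theta)\|=O_p(\lambda\sqrt{n/T})=o_p(1).
\]
In particular, $\check\theta$ has the correct signs with probability tending to one.

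Uniformly over the columns $W_j$ of $W$, we have $\|W_j\|=O_p(T\log T)$. Hence $|W_j'(Y-W\check\theta)|=O_p(T^{3/2}\log T)$. Since $\rho\epsilon>3$, the Karush--Kuhn--Tucker conditions for the excluded variables hold with probability tending to one. By strict convexity, $\hat\theta^{AL}=\check\theta$ on that event.

Finally, replacing $\hat\theta$ by $\check\theta$ changes $t_a$ by at most $\|W(\check\theta-\hat\theta)\|/\hat\sigma_u$. It changes $\sqrt T\hat\gamma$ by at most $C\|W(\check\theta-\hat\theta)\|$ in norm. Both changes are $o_p(1)$. \qed

\end{document}
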